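# A classical route to the universal capacity of a diffusive amplifying waveguide

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the result of Tworzydło and Beenakker that the capacity of an amplifying disordered waveguide tends to a disorder-independent limit at the laser threshold, the same for heterodyne and for arbitrary detection. The model is theirs: coherent-state input, complete population inversion, many-mode speckle statistics, and the diffusion approximation. The rate of the best detector is enclosed between the capacities of two classical Gaussian channels, and a flux balance shows that these meet at threshold. No quantum entropy or quantum coding theorem is needed for this limit. Below threshold, the Holevo capacity is the mean capacity of the classical channels between the two bounds. This identity gives its closed form, its non-monotonic gain dependence, and the phase diagram.

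PACS numbers: 89.70.+c, 42.50.Lc, 42.25.Dd

---

Shannon's formula fixes the rate at which a signal of given power can carry information through Gaussian noise [1]. In optics some of the noise is of quantum origin, and the rate then depends on how the light is detected [2]. An amplifier strengthens the signal, but necessarily adds noise by spontaneous emission [3]. If the amplifier is disordered, as in a random laser below threshold, both signal and noise are governed by a random scattering matrix [4,5].

The capacity of such a medium was found by Tworzydło and Beenakker [6]. For a diffusive many-mode waveguide they showed that the heterodyne capacity $C$ grows with the gain, up to a threshold value $C_\infty$ that does not depend on the mean free path. The capacity $C_{\rm H}$ for arbitrary detection is non-monotonic, but has the same limit. Their derivation treats the two capacities separately. The second calculation rests on the quantum coding theorem [7] and on the entropy of Gaussian states [8], and the common limit emerges from a cancellation between quantities that diverge at threshold.

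Here we obtain both limits from one classical calculation. We introduce a family of classical channels, labeled by the noise $u\in[0,1]$ that the detector adds. The detector noise and the disorder turn out to enter the capacity through a single term, proportional to the incident flux needed to sustain a given output. At the laser threshold that flux is zero, so the dependence on detector and on disorder disappear together. Bounding a quantum channel by another channel that can simulate it is a standard device [9,10]. The role of the symmetry between the two ends of the waveguide was noticed by Patra and Beenakker [5], in a study of the noise figure at threshold.

We use the model of Ref. [6], specified by Eqs. (1), (5), and (8) below. As in that work, the speckle statistics and the diffusion approximation are assumptions, which we do not derive from the wave equation, and the many-mode limit is taken before the threshold is approached. Capacities are in nats; division by $\ln 2$ converts them to bits.

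The waveguide has $N$ modes and a $2N\times2N$ scattering matrix $S$. Incoming and outgoing annihilation operators are connected by [4]

$$a^{\rm out}=Sa^{\rm in}+Ub^\dagger,\qquad UU^\dagger=SS^\dagger-1. \tag{1}$$

Complete population inversion means that the bosonic modes $b$ are in their vacuum state. The sender puts a coherent state $|\mu\rangle$ into mode $\alpha$ at one end, and all other incoming modes are empty. The mean of $|\mu|^2$ is $P/P_0\equiv Np$, where $P>0$ is the input power and $P_0$ is the power of one photon per use. The receiver observes mode $\beta$ at the other end. The matrix $S$ is known to the receiver only, and rates are averaged over the disorder, denoted by $\langle\cdots\rangle$. We write

$$\tau=|S_{\beta\alpha}|^2,\qquad \sigma=\sum_{n=1}^{2N}|S_{\beta n}|^2\geq1. \tag{2}$$

To find the received state $\rho(\mu)$, split $a\equiv a^{\rm out}_\beta=A+B^\dagger$ into the two terms of Eq. (1), which act on different modes. The input is an eigenstate of $A$ with eigenvalue $\zeta=S_{\beta\alpha}\mu$. It is annihilated by $B$, and $[B,B^\dagger]=\sigma-1$. Hence

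$${\rm Tr}\,\rho(\mu)\,e^{za^\dagger}e^{-z^*a}=\exp\left[z\zeta^*-z^*\zeta-(\sigma-1)|z|^2\right]. \tag{3}$$

This is the characteristic function of the coherent state $|\zeta+\xi\rangle$, averaged over a circular complex Gaussian $\xi$ of variance $\sigma-1$. The waveguide therefore acts as a classical Gaussian channel $\mu\mapsto\zeta+\xi$, followed by the preparation of a coherent state.

Consider the classical channels obtained by adding to $\zeta+\xi$ further Gaussian noise of variance $u$. By Shannon's theorem [1], a complex Gaussian channel with mean received signal power $E$ and noise variance $v$ has capacity $\ln(1+E/v)$. The optimal input is Gaussian, whatever the gain and the noise, so the sender does not need to know $S$ [11]. Our classical channels thus have capacity

$$c(u)=\left\langle\ln\left(1+\frac{Np\,\tau}{\sigma-1+u}\right)\right\rangle. \tag{4}$$

Ideal heterodyne detection of a coherent state $|\eta\rangle$ returns $\nu$ with density $\pi^{-1}e^{-|\nu-\eta|^2}$. It adds one unit of noise, so $C=c(1)$.

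For $N\gg1$ the model assumes that $\sigma$ does not fluctuate and that $\tau$ obeys the Rayleigh law, with no dependence on the mode indices [12]:

$$\sigma=T+R,\qquad N\tau=TX. \tag{5}$$

Here $T$ and $R$ are the mean transmittance and reflectance, and $X>0$ has density $e^{-X}$. Substitution into Eq. (4) gives

$$c(u)=F(p/\Delta_u),\qquad \Delta_u=\frac{T+R-1+u}{T}, \tag{6}$$

where

$$F(z)=\langle\ln(1+zX)\rangle=\left\langle\frac{1}{X+1/z}\right\rangle=e^{1/z}\,\Gamma(0;1/z) \tag{7}$$

is the familiar capacity of a Rayleigh fading channel [13]. (The middle form follows by partial integration, and $\Gamma$ is the incomplete gamma function.) The function $F$ is smooth for $z>0$, with $F'>0$. It behaves as $z+O(z^2)$ for small $z$ and as $\ln z-\gamma+o(1)$ for large $z$, where $\gamma=-\langle\ln X\rangle$ is Euler's constant.

It remains to find $\Delta_u$. Let $L$ be the length of the amplifying region, $l$ the mean free path, and $l_a$ the amplification length, with $l\ll L,l_a$. We measure disorder by $K=3L/4l$, gain by $s=L/l_a$, and position $x\in[0,1]$ in units of $L$. The two ends are equivalent, so we may illuminate the end $x=1$. In the diffusion approximation [14] the intensity $\phi$ and the net flux $j$ towards $x=0$ satisfy

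$$\phi''+s^2\phi=0,\qquad j=\phi'/K,\qquad \phi(0)=0. \tag{8}$$

The incident flux is $\phi(1)$, the transmitted flux is $T\phi(1)=j(0)$, and the reflected flux is $R\phi(1)=\phi(1)-j(1)$.

We normalize to unit *transmitted* flux, so that nothing diverges. Then $j=\cos sx$ and $\phi=(K/s)\sin sx$, and the definition of $\Delta_u$ becomes

$$\Delta_u=j(0)-j(1)+u\,\phi(1)=1-\cos s+uK\,\frac{\sin s}{s}. \tag{9}$$

In words, $\Delta_u$ is the flux generated in the medium plus $u$ times the incident flux. At the laser threshold $s=\pi$ the incident flux vanishes and one unit of flux leaves through each end. Thus $\Delta_u\to2$ for every $u$ and $K$, and

$$\lim_{s\uparrow\pi}c(u)=F(p/2)=e^{2NP_0/P}\,\Gamma(0;2NP_0/P)\equiv C_\infty. \tag{10}$$

Setting $u=1$ gives the heterodyne capacity $C=F(p/\Delta_1)$ for all $0\le s<\pi$, together with its universal limit. These are Eqs. (11), (13), and (14) of Ref. [6]. The approach to the limit is monotonic. Indeed, concavity gives $\sin y>(y/s)\sin s$ for $0<y<s<\pi$, whence

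$$\frac{d\Delta_1}{ds}=\sin s-\frac{K}{s^2}\int_0^s y\sin y\,dy<\left(1-\frac K3\right)\sin s. \tag{11}$$

So $C$ increases strictly with the gain whenever $l\leq L/4$, which covers the diffusive regime. It starts from $F(p/K)$, so the total increase tends to a factor $K/2=3L/8l$ as $p\to0$, and to an additive amount $\ln(K/2)$ as $p\to\infty$.

Now allow any detection scheme, including joint measurements on many uses of the channel. As in Ref. [6], the input consists of coherent states with Gaussian-distributed $\mu$, and $C_{\rm H}$ is the disorder average of the highest attainable rate [15]. Heterodyne detection is one of the allowed schemes, so $C_{\rm H}\geq c(1)$. On the other hand, a receiver who was told the number $\zeta+\xi$ at each use could prepare the states $|\zeta+\xi\rangle$ and apply any scheme to them. No scheme can therefore beat the classical channel with $u=0$:

$$c(1)=C\leq C_{\rm H}\leq c(0). \tag{12}$$

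By Eq. (10) the two bounds meet at threshold. This completes the proof of the main result: *in the model defined by Eqs. (1), (5), and (8), both $C$ and $C_{\rm H}$ tend to $C_\infty$ at the laser threshold, for every input power and independently of the mean free path.*

The same classical channels give the exact value of $C_{\rm H}$ below threshold. Only here do we use the quantum coding theorem [7]. It states that the highest rate for an ensemble of states is the von Neumann entropy of the mean state minus the mean entropy of the states. By Eq. (3), $\rho(\mu)$ is a displaced thermal state with $n=\sigma-1$ thermal photons. Its mean over $\mu$ is thermal with $n=\sigma-1+Np\tau$. A thermal state has eigenvalues $n^k/(n+1)^{k+1}$, $k=0,1,\ldots$, and hence entropy

$$(n+1)\ln(n+1)-n\ln n=1+\int_0^1\ln(n+u)\,du. \tag{13}$$

The difference of the two entropies is therefore the integral over $u$ of the logarithm in Eq. (4). That logarithm is non-negative, so the integral commutes with the disorder average:

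$$C_{\rm H}=\int_0^1c(u)\,du=\frac{1}{\Delta_1-\Delta_0}\int_{\Delta_0}^{\Delta_1}F(p/y)\,dy. \tag{14}$$

Since $c(u)$ is decreasing, this also proves Eq. (12) if the entropy formula is taken as the definition of $C_{\rm H}$.

Both capacities can now be read off from one function on one interval. The mean of $F(p/y)$ over $[\Delta_0,\Delta_1]$ is $C_{\rm H}$, and its value at the right end point is $C$. The interval is $[0,K]$ without gain and has shrunk to the point $2$ at threshold. For a closed form, note from Eq. (7) that $F(1/y)$ has the antiderivative $\langle\ln(X+y)\rangle=F(1/y)+\ln y$. With $\Delta_1-\Delta_0=1/T$ this gives, for $0<s<\pi$,

$$C_{\rm H}=pT\left[\ln\frac{\sigma}{\sigma-1}+F(p/\Delta_1)-F(p/\Delta_0)\right], \tag{15}$$

where $T=s/(K\sin s)$ and $\sigma=T\Delta_1$. This is Eq. (17) of Ref. [6].

The non-monotonic gain dependence follows from the motion of the end points. For small $s$, at fixed $p$ and $K$, we have $\Delta_0=s^2/2+O(s^4)$ and $\Delta_1=K+O(s^2)$. Up to $O(s^2)$, the only change in Eq. (14) is the removal of the segment $[0,\Delta_0]$, on which $F(p/y)=\ln(1/y)+O(1)$. Hence [16]

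$$C_{\rm H}(s)=C_{\rm H}(0)-\frac{s^2}{K}\ln\frac1s+O(s^2), \tag{16}$$

and weak gain lowers $C_{\rm H}$. At $s=\pi$ we have $\partial\Delta_u/\partial s=-uK/\pi$, so the first integral in Eq. (14) has a positive derivative with respect to $s$. Near threshold $C_{\rm H}$ therefore rises towards $C_\infty$.

To decide whether it ends above its starting value, set $s=0$ in Eq. (14) and use the same antiderivative:

$$C_{\rm H}(0)=\int_0^1F(q/u)\,du=q\left[\gamma-\ln q+F(q)\right],\qquad q=p/K. \tag{17}$$

The integral increases continuously and strictly from $0$ to $\infty$ with $q$, while $C_\infty$ does not depend on $K$. For each $p$ there is thus exactly one $K_*$ at which $C_{\rm H}(0)=C_\infty$, and $C_\infty>C_{\rm H}(0)$ if and only if $K>K_*$. The curve $K_*(p)$ is the separatrix in the phase diagram of Ref. [6].

For $p\to\infty$ at fixed $K$, the difference $C_{\rm H}(0)-C_\infty$ tends to $\int_0^1\ln(2/uK)\,du=\ln(2e/K)$. So $K_*\to2e$, which corresponds to $l/L=3/(8e)$. For $p\to0$, the condition $C_{\rm H}(0)=F(p/2)$ forces $q\to0$. After division by $q$ it reads

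$$\gamma+\ln(K_*/p)+o(1)=\tfrac12K_*\,[1+O(p)]. \tag{18}$$

This implies $K_*=O(\ln(1/p))$, hence $pK_*\to0$. The low-power branch of the separatrix is therefore $p=[1+o(1)]\,K_*e^{\gamma-K_*/2}$. Both asymptotes agree with Ref. [6].

The explicit solution of the diffusion equation is not essential for the universal limit. Suppose that disorder and gain have smooth positive profiles, symmetric under $x\to1-x$, and that the gain is raised by an overall factor. The first equality in Eq. (9) still holds, and its terms depend continuously on that factor. At threshold $\phi$ is the lowest diffusion mode, which vanishes at both ends and is positive in between. Its mirror image solves the same equation and vanishes at $x=0$, so it is a multiple of $\phi$. Comparison at $x=1/2$ shows that the two are equal. Then $j(1)=-j(0)$, and again $\Delta_u=2$.

In summary, within the many-mode diffusive model the universal capacity follows from Shannon's formula and the flux balance (9). The detector and the disorder enter only through a term proportional to the incident flux, which vanishes at threshold, and the remaining factor of two counts the ends of the waveguide. The Holevo capacity below threshold needs no separate disorder average, because it is the mean of the classical capacities already computed.

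---

[1] C. E. Shannon, Bell Syst. Tech. J. **27**, 379, 623 (1948); T. M. Cover and J. A. Thomas, *Elements of Information Theory* (Wiley, New York, 1991).

[2] C. M. Caves and P. D. Drummond, Rev. Mod. Phys. **66**, 481 (1994).

[3] C. M. Caves, Phys. Rev. D **26**, 1817 (1982).

[4] C. W. J. Beenakker, Phys. Rev. Lett. **81**, 1829 (1998).

[5] M. Patra and C. W. J. Beenakker, Phys. Rev. A **60**, 4059 (1999). The threshold is treated in Sec. VI.

[6] J. Tworzydło and C. W. J. Beenakker, Phys. Rev. Lett. **89**, 043902 (2002). Equation numbers refer to the preprint, arXiv:quant-ph/0203094.

[7] B. Schumacher and M. D. Westmoreland, Phys. Rev. A **56**, 131 (1997); A. S. Holevo, IEEE Trans. Inf. Theory **44**, 269 (1998). For continuous alphabets with a power constraint, see A. S. Holevo, arXiv:quant-ph/9809023.

[8] A. S. Holevo, M. Sohma, and O. Hirota, Phys. Rev. A **59**, 1820 (1999).

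[9] C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, IEEE Trans. Inf. Theory **48**, 2637 (2002).

[10] R. König and G. Smith, Phys. Rev. Lett. **110**, 040501 (2013).

[11] For $u=1$ this step is the same as in Ref. [6], which follows M. J. W. Hall, Phys. Rev. A **50**, 3295 (1994), and A. L. Moustakas, H. U. Baranger, L. Balents, A. M. Sengupta, and S. H. Simon, Science **287**, 287 (2000).

[12] It suffices that Eq. (5) holds as a limit in distribution for $N\to\infty$, at fixed $p$, $K$, and $s$, with statistically equivalent modes at the sender's end. Equivalence gives $\langle N\tau/\sigma\rangle\leq1$. Since $\sigma-1+u\geq u\sigma$ and $\ln(1+y)\leq\sqrt y$, the logarithm in Eq. (4) has mean square at most $p/u$. Thus $c(u)$ converges for $0<u\leq1$ by uniform integrability. The integral $\int_0^1c(u)\,du$ converges as well, because $c(u)\leq\sqrt{p/u}$.

[13] W. C. Y. Lee, IEEE Trans. Veh. Technol. **39**, 187 (1990).

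[14] For the diffusion equation with these boundary conditions, see E. G. Mishchenko, M. Patra, and C. W. J. Beenakker, arXiv:cond-mat/0003262. The resulting $T$ and $R$ agree with the random-matrix values of P. W. Brouwer, Phys. Rev. B **57**, 10526 (1998), continued from absorption to gain in Ref. [5].

[15] For fixed $S$ this input is now known to be optimal among all encodings: V. Giovannetti, R. García-Patrón, N. J. Cerf, and A. S. Holevo, Nature Photon. **8**, 796 (2014). We do not use that result.

[16] The prefactor is $s^2/K=4lL/3l_a^2$. Equation (18) of the preprint of Ref. [6] has $4lL^2/3l_a^2$, which has the dimension of a length and is evidently a misprint. The factor $\pi$ inside the logarithm there affects only the $O(s^2)$ term.
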